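# A Short Proof That Optimal Transport Preserves the Labels of Separated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the classification guarantee of Zhang, Liu and Cloninger for domain adaptation by optimal transport (OT). It states that OT alignment is correct with probability $1-7\epsilon$ when each of two classes has all but $\epsilon$ of its mass in a suitably separated bounded set. We prove it with one exchange of mass and two union bounds. The proof uses no densities, no truncation of measures, and no fact about OT beyond its definition. It applies to every optimal plan and gives accuracy $1-3\epsilon$ on each class and $1-\frac52\epsilon$ overall. Both constants are sharp.

## 1 Introduction

A classifier trained on one distribution often performs poorly on another. A standard remedy is to align the two distributions by optimal transport before classifying (Courty et al., 2017). The transport problem does not see labels, so it may send one class onto another. General risk bounds, such as those of Redko et al. (2017), leave this possibility open.

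The main label-preservation theorem of Zhang et al. (2025, Section 3.1) limits it under a geometric condition.

**Theorem 1 (Informal; Zhang et al., 2025).** *Suppose that, in both domains, each of two classes has mass at least $1-\epsilon$ in a bounded set, which we call its core. If the four cores satisfy inequality (1) below, then a transported target sample is classified correctly with probability greater than $1-7\epsilon$.*

Their proof, the only earlier one we know, reduces to measures of bounded support. It pulls the source cores back through the transport map and cuts one of the resulting sets with a ball to equalize two masses. It then invokes the restriction theorem for optimal plans (Villani, 2009, Theorem 4.6) and estimates the mass that remains. Finally it applies a separate lemma, proved by mass balance, a second selection of an equal-mass subset, and an exchange of destinations.

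**Question: Can the guarantee be read directly from the original transport plan, without this reduction?**

It can, if the exchange comes first. The exchange shows that transport between mismatched cores cannot occur in both directions, and this requires neither equal masses nor the absence of outliers. One forbidden direction is then enough to control both classes.

**Contributions:**

- We give a self-contained, two-step proof of Theorem 1. The exchange is classical and also appears in the original proof. What we add is that the surrounding reduction can be replaced by two union bounds.
- We lower the constant from $7$ to $\frac52$ and show that it cannot be lowered further.
- We show that the same reasoning handles the semi-discrete criterion of Zhang et al. and unequal class proportions.

**Notation.** The norm on $\mathbb R^d$ is Euclidean, and all sets and maps are Borel. We write $\operatorname{diam}A$ for the diameter of $A$, $d(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$, and $T_\#\nu$ for the image of $\nu$ under $T$.

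## 2 Optimal Transport and Domain Adaptation

We fix the classification model and then recall the transport problem.

### 2.1 Domain Adaptation

The source and target feature distributions on $\mathbb R^d$ are
$$\mu=\tfrac12\mu_1+\tfrac12\mu_2,\qquad \nu=\tfrac12\nu_1+\tfrac12\nu_2,$$
where $\mu_i$ and $\nu_i$ are the laws of class $i$. A target sample is a pair $(X,Y)$, with $Y$ uniform on $\{1,2\}$ and $X\sim\nu_i$ given $Y=i$. Alignment moves $X$ to a point $Z\sim\mu$, and a source classifier $h$ predicts $h(Z)$.

### 2.2 Optimal Transport

A *plan* is a probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\nu$ and $\mu$. It is *optimal* if its cost $\int\|x-z\|\,d\gamma$ is finite and minimal among all plans. We assume that the law $\gamma$ of $(X,Z)$ is optimal. This includes the case $Z=T(X)$ for any optimal transport map $T$.

## 3 Theoretical Analysis

This section states the results. Their proofs are in Appendix B.

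### 3.1 Sufficient Conditions for Correct Classification

The sets $A_i$ and $B_i$ below are the cores $E_{\mu_i}$ and $E_{\nu_i}$ of Zhang et al., and (1) is their separation condition.

**Theorem 2.** *Let $0\le\epsilon<1$. Let $A_1,A_2,B_1,B_2$ be bounded sets with $A_1\cap A_2=\emptyset$, $\mu_i(A_i)\ge1-\epsilon$ and $\nu_i(B_i)\ge1-\epsilon$. Suppose that*
$$\sum_{i=1}^2\bigl(\operatorname{diam}B_i+d(B_i,A_i)+\operatorname{diam}A_i\bigr)<d(B_1,A_2)+d(B_2,A_1).\tag{1}$$
*Then*
$$P(X\in B_i,\ Z\in A_i\mid Y=i)\ge1-3\epsilon\qquad(i=1,2),\tag{2}$$
*and*
$$P(Z\in A_Y)\ge1-\tfrac52\epsilon.\tag{3}$$
*In particular, if $h=i$ on $A_i$ for $i=1,2$, then $P(h(Z)=Y)\ge1-\frac52\epsilon$.*

This accuracy exceeds $1-7\epsilon$ when $\epsilon>0$ and equals one when $\epsilon=0$.

The idea is as follows. Optimality forbids one of the two wrong routes, say the route from $B_1$ to $A_2$. Then everything leaving $B_1$ reaches $A_1$ or a source outlier. Likewise, everything entering $A_2$ comes from $B_2$ or a target outlier. The outliers of each domain have mass at most $\epsilon$.

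**Remark 3 (The original statement).** Three conventions should be made explicit.

1. Zhang et al. fix equal class weights in their proof rather than in their statement. Unequal weights force an additional error, which we treat in Appendix C.
2. Their proof likewise fixes the cost $\|x-z\|$. Condition (1) does not suffice for the squared cost. For point masses at $A_1=B_1=\{(0,0)\}$, $A_2=\{(4,3)\}$ and $B_2=\{(-4,3)\}$, it reads $8<10$, yet the squared cost swaps the labels because $64>50$.
3. Their printed hypothesis has the classifier separate the sets $E_{\nu_i}$. We read this as $E_{\mu_i}$, since the classifier acts after transport and their proof estimates the mass arriving in $E_{\mu_i}$. The correction is necessary: when the four cores are disjoint, a classifier can be right on both $B_i$ and wrong on both $A_i$. Conclusions (2) and (3) do not involve a classifier.

### 3.2 Semi-Discrete Setting

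Theorem 2 needs no densities, so it already applies to a finitely supported source. In that setting a forbidden route can also be detected from the dual weights.

Let $\mu_1,\mu_2$ have disjoint finite supports $A_1,A_2$. Let $T$ be a semi-discrete OT map for the cost $\|x-z\|^p$, with dual weights $w$. Thus $T_\#\nu=\mu$, and $T(x)$ minimizes $\|x-z\|^p-w_z$ over $z\in A_1\cup A_2$. The function underlying the OT score of Zhang et al. is
$$g(x)=\min_{z\in A_1}\bigl(\|x-z\|^p-w_z\bigr)-\min_{z\in A_2}\bigl(\|x-z\|^p-w_z\bigr).$$
We assume $\nu(g=0)=0$, which is implicit in their use of the Laguerre cells as a partition.

**Proposition 4.** *(a) If $\nu_i(B_i)\ge1-\epsilon$ for both $i$ and $\sup_{B_1}g\le\inf_{B_2}g$, then $P(T(X)\in A_Y)\ge1-\epsilon$.*

*(b) We have $T_\#\nu_i=\mu_i$ for both $i$ if and only if $\sup_{\operatorname{supp}\nu_1}g\le0\le\inf_{\operatorname{supp}\nu_2}g$.*

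Part (b) is the criterion of Zhang et al. (2025, Section 3.2). Part (a) extends its sufficiency to classes with outliers. Neither part is used in the proof of Theorem 2.

## 4 A Synthetic Example

We show that (2) and (3) can both be equalities. Let $0\le\epsilon\le\frac13$, and let $U_a$ be the uniform law on $[a,a+1]$. Put
$$\mu_1=(1-\epsilon)U_0+\epsilon U_{-2},\qquad \mu_2=(1-\epsilon)U_{10}+\epsilon U_{-2},$$
$$\nu_1=(1-\epsilon)U_2+\epsilon U_{14},\qquad \nu_2=U_{12}.$$
For $A_1=[0,1]$, $B_1=[2,3]$, $A_2=[10,11]$ and $B_2=[12,13]$, condition (1) reads $6<18$.

Between compactly supported atomless laws on the line, the map that matches quantiles is optimal for the cost $|x-z|$ (Santambrogio, 2015, Chapter 2). The relevant sets occupy the following quantile levels.

| $i$ | Target class $i$, under $\nu$ | Source core $A_i$, under $\mu$ | Length of overlap |
|---|---|---|---|
| 1 | $(0,\frac{1-\epsilon}2)\cup(1-\frac\epsilon2,1)$ | $(\epsilon,\frac{1+\epsilon}2)$ | $\frac{1-3\epsilon}2$ |
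| 2 | $(\frac{1-\epsilon}2,1-\frac\epsilon2)$ | $(\frac{1+\epsilon}2,1)$ | $\frac{1-2\epsilon}2$ |

Equality therefore holds in (2) for $i=1$, and in (3). Moreover, all of class 2 lands in $A_1\cup A_2$. So the classifier equal to $1$ on $A_1$ and $2$ elsewhere has accuracy exactly $1-\frac52\epsilon$.

## 5 Conclusion and Future Work

Label preservation for two separated classes follows from a single empty block of the optimal plan, and the marginal constraints then give the sharp error. With more classes, an exchange forbids cycles of wrong routes, but chains of wrong routes remain possible. We leave the sharp multiclass constants open.

## Appendix A: Related Works

**Label-preserving transport:** The closest work is Zhang et al. (2025). Condition (1), its use in an exchange argument, and the function $g$ are theirs. Rakotomamonjy et al. (2020) use cyclical monotonicity to match whole class-conditional distributions, each treated as one atom. Rahbar et al. (2023) use a strengthened form of it to recover classes with a regularized transport problem. Khodabandeh Yalabadi et al. (2026) study empirically the label errors caused by unequal class masses.

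**Exchange arguments:** Step 1 below is the two-point case of the classical proof that optimal plans are cyclically monotone. Rerouting mass through product measures is the standard device in that proof (Gangbo and McCann, 1996; Santambrogio, 2015, Theorem 1.38). We write the step out in full, so the proof of Theorem 2 depends on no cited result.

## Appendix B: Proofs

**Proof of Theorem 2.**

*Step 1: one wrong route is empty.* Suppose that
$$t:=\min\{\gamma(B_1\times A_2),\ \gamma(B_2\times A_1)\}>0.$$
Let $\alpha$ and $\beta$ be $\gamma$ conditioned on $B_1\times A_2$ and on $B_2\times A_1$, respectively. Draw $(x,z)\sim\alpha$ and $(x',z')\sim\beta$ independently, and let $\alpha'$ and $\beta'$ be the laws of $(x,z')$ and $(x',z)$. The two rectangles are disjoint, so $t(\alpha+\beta)\le\gamma$. Also, $\alpha'+\beta'$ has the same marginals as $\alpha+\beta$. Hence
$$\gamma'=\gamma-t(\alpha+\beta)+t(\alpha'+\beta')$$
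is a plan.

By the triangle inequality, $\|x-z'\|+\|x'-z\|$ is at most the left side of (1). On the other hand, $\|x-z\|+\|x'-z'\|$ is at least the right side. So $\gamma'$ costs strictly less than $\gamma$, a contradiction. Thus $t=0$, and by the symmetry between the labels we may assume $\gamma(B_1\times A_2)=0$.

*Step 2: count.* Each of the events
$$G_i=\{Y=i,\ X\in B_i\},\qquad H_i=\{Z\in A_i\}\qquad(i=1,2)$$
has probability at least $\frac{1-\epsilon}2$. Since $G_1\cap G_2=H_1\cap H_2=\emptyset$, the outlier events $G_0=(G_1\cup G_2)^c$ and $H_0=(H_1\cup H_2)^c$ each have probability at most $\epsilon$. Step 1 gives $P(G_1\cap H_2)=0$, so
$$P(G_1\cap H_1)\ge P(G_1)-P(H_0)\ge\tfrac{1-3\epsilon}2,$$
$$P(G_2\cap H_2)\ge P(H_2)-P(G_0)\ge\tfrac{1-3\epsilon}2.$$
This is (2), which already implies Theorem 1.

For the sharper constant in (3), replace the second inequality by
$$P(Y=2,\ Z\in A_2)\ge P(H_2)-P(Y=1,\ X\notin B_1)\ge\tfrac{1-2\epsilon}2$$
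and add it to the first. ∎

**Proof of Proposition 4.** Put $Z=T(X)$. Almost surely, $Z\in A_1$ exactly when $g(X)\le0$, and $Z\in A_2$ exactly when $g(X)\ge0$.

(a) By hypothesis, $g\le0$ on $B_1$ or $g\ge0$ on $B_2$. Hence one of $P(Y=1,Z\in A_2)$ and $P(Y=2,Z\in A_1)$ is at most $\epsilon/2$. These two probabilities are equal, because $P(Y=1)=P(Z\in A_1)=\frac12$. Their sum is therefore at most $\epsilon$.

(b) Suppose the inequalities hold. Part (a), with $B_i=\operatorname{supp}\nu_i$ and $\epsilon=0$, shows that $\{Y=i\}=\{Z\in A_i\}$ almost surely. Conditioning $Z$ on this event gives $T_\#\nu_i=\mu_i$. Conversely, these identities imply that $g\le0$ holds $\nu_1$-almost everywhere and $g\ge0$ holds $\nu_2$-almost everywhere. Since $g$ is continuous, the inequalities extend to the supports. ∎

## Appendix C: Unbalanced Classes

**Corollary 5.** *Keep the hypotheses of Theorem 2, but let $\nu=p_1\nu_1+p_2\nu_2$ and $\mu=q_1\mu_1+q_2\mu_2$, with $P(Y=i)=p_i$. Put $\delta=|p_1-q_1|$. Then*
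$$P(Z\in A_Y)\ge1-\delta-3\epsilon,$$
*with equality when $\epsilon=0$.*

**Proof.** Step 1 does not use the class weights, so we may again assume $\gamma(B_1\times A_2)=0$. In Step 2 we now have $P(G_i)\ge p_i(1-\epsilon)$ and $P(H_i)\ge q_i(1-\epsilon)$, and still $P(G_0),P(H_0)\le\epsilon$. Adding the same two union bounds gives
$$P(Z\in A_Y)\ge(p_1+q_2)(1-\epsilon)-2\epsilon\ge(1-\delta)(1-\epsilon)-2\epsilon\ge1-\delta-3\epsilon.$$
When $\epsilon=0$, the error is also at least $|P(Y=1)-P(Z\in A_1)|=\delta$. ∎
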